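\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1 , #2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[An order barrier for stochastic Runge--Kutta optimization]{An order barrier for stochastic Runge--Kutta optimization on finite sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stochastic Runge--Kutta optimization method uses one batch of data in all the stages of a step. With independent batches, the rate on strongly convex problems is $\cO(1/T)$ after $T$ steps, whatever the coefficients are. We determine the best possible rate when the step sizes and the order of the $n\ge3$ batches may be chosen freely. For Lipschitz-continuous Hessians and $T\ge n^{1+\epsilon}$, it is $T^{-2}$ for every method of order one and $n^2T^{-4}$ for every method of order two or higher. Both rates are attained, independently of the dimension, by shuffling once and sweeping back and forth with step sizes given by zeros of Jacobi polynomials. The lower bounds hold even if batches and step sizes are chosen with full knowledge of the problem. We also find the optimal rates for H\"older-continuous Hessians and for Lipschitz-continuous gradients. Finally, we show that one relaxation step moves stochastic Runge--Kutta--Chebyshev descent from the slow class to the fast one.
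\end{abstract}

\maketitle

\section{Introduction}

We study the finite-sum problem
\begin{equation*}
\min_{w\in\R^d}F(w),\qquad F=\frac1n\sum_{j=1}^n f_j,
\end{equation*}
where $F$ is strongly convex and $f_j$ is the loss on the $j$th batch of data. A step of stochastic gradient descent (SGD) is an explicit Euler step for the flow $\dot w=-\nabla f_j(w)$ of one batch. Stillfjord and Williamson~\cite{SW} replaced Euler's scheme by a general explicit Runge--Kutta scheme, their main example being stochastic Runge--Kutta--Chebyshev descent (SRKCD). For independent batches, they proved the same rate $\cO(1/T)$ for the whole family, and left open whether other members of it have useful properties.

With independent batches, the sampling error hides the discretization error. But data is commonly processed in epochs, and then much of the sampling error cancels. We therefore ask: \emph{if the batches and step sizes are chosen as well as possible, how does the convergence rate depend on the Runge--Kutta coefficients?}

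For SGD, much is known. Let $K=T/n$ be the number of epochs. Up to logarithms, random reshuffling has the rate $1/(nK^2)$ for Lipschitz gradients~\cite{NJN,RGP}, and $1/(nK)^2+1/(nK^3)$ for Lipschitz Hessians, see~\cite{SS,Li} and the references therein. Rajput, Lee and Papailiopoulos~\cite{RLP} proposed to reverse every second epoch, and improved the last term to $1/(nK^5)$ for quadratics; see also~\cite{NPK}. Cha, Lee and Yun~\cite{CLY} showed that with a constant step size no choice of permutations beats $1/(nK)^2$. Gradient balancing~\cite{LGD} attains this up to a factor that depends on the dimension.

The work closest to our upper bound is that of Shaw and Whalley~\cite{ShW}. They view reversed epochs as Strang splitting~\cite{Strang}, and explain by backward error analysis why combining them with momentum gives a mean-square bias of order four in the step size. For fixed $n$, a rate $K^{-4}$ for second-order schemes is therefore to be expected. This does not tell us how the rate depends on $n$, or whether a better scheme and a better ordering could go further.

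Our main contribution is a matching pair of upper and lower bounds. If the Hessians are H\"older continuous with exponent $\nu$, where $\nu=0$ stands for Lipschitz gradients only, then for $n\ge3$ and $K\ge n^\epsilon$ the optimal dimension-independent rate of the last iterate is
\begin{equation}\label{eq:rate}
\begin{cases}
(nK^2)^{-1-\nu}+(nK)^{-2} & \text{for methods of order one},\\
(nK^2)^{-1-\nu} & \text{for methods of order two or higher}.
\end{cases}
\end{equation}
Second order thus doubles the exponent of $K$ on smooth problems, while higher order gives nothing more. To our knowledge, two parts of~\eqref{eq:rate} are new even for SGD. For $\nu=1$, the rate $1/(nK)^2$ is reached already for $K\ge n^\epsilon$, in any dimension and without looking at the gradients when ordering the data. For $\nu=0$, no ordering beats the rate $1/(nK^2)$ of random reshuffling in high dimension. This exceeds the bound in~\cite{CLY} by a factor $n$, although that bound also covers fixed dimension and averaged iterates.

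The barrier resembles the Sheng--Suzuki theorem~\cite{Sheng,Suzuki}, that splitting methods with positive coefficients have order at most two. It does not follow from that theorem, since an optimization method need not follow any flow and may adapt its steps to the problem. Our proof is closer to the ``bad bracket'' obstructions of control theory~\cite{Sussmann}.

Section~\ref{sec:upper} states the assumptions and proves the upper bound. Section~\ref{sec:lower} contains the lower bounds. We apply the results to SRKCD in Section~\ref{sec:srkcd} and conclude in Section~\ref{sec:conclusions}. Appendix~\ref{sec:aux} contains two auxiliary proofs.

\section{General Runge--Kutta error analysis}\label{sec:upper}

We write $\norm{\cdot}$ for the Euclidean norm and the induced operator norm. For a random vector, $\norm{Y}_{L^r}=(\E\norm{Y}^r)^{1/r}$. The individual $f_j$ need not be convex.

\begin{assumption}\label{ass:basic}
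$F$ is strongly convex with constant $c>0$ and minimizer $w_*$. Each $\nabla f_j$ is $L$-Lipschitz, and $\norm{\nabla f_j(w_*)}\le G$.
\end{assumption}

\begin{assumption}\label{ass:holder}
An exponent $\nu\in[0,1]$ is given. If $\nu>0$, each $f_j$ is twice differentiable and $\norm{\nabla^2f_j(u)-\nabla^2f_j(v)}\le\rho\norm{u-v}^\nu$ for all $u,v$. If $\nu=0$, nothing is required.
\end{assumption}

\begin{assumption}\label{ass:RK}
Given step sizes $\alpha_k\ge0$ and batches $\xi_k\in\{1,\dots,n\}$, the method is
\begin{equation*}
w_{k,i}=w_k-\alpha_k\sum_{l=1}^i a_{i,l}\nabla f_{\xi_k}(w_{k,l-1}),\quad i=0,\dots,s,\qquad w_{k+1}=w_{k,s}.
\end{equation*}
The weights $b_l=a_{s,l}$ sum to $1$, and $\sum_l|a_{i,l}|\le A$ for every $i$.
\end{assumption}

The class in~\cite{SW} is the case $A=1$, and every consistent explicit method satisfies the assumption for some $A\ge1$. We define
\begin{equation*}
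\delta=\frac12-\sum_{i=1}^s b_i\sum_{l=1}^{i-1}a_{i-1,l}.
\end{equation*}
The method has classical order at least two exactly when $\delta=0$. For SGD, $\delta=1/2$.

In this section, $C$, $h_0$ and the constants in $\cO(\cdot)$ may depend on $c,L,G,\rho,\nu,A$ and on an integer $p\ge1$ introduced below. They never depend on $n$ or $d$.

\subsection{Preliminary results}

\begin{lemma}\label{lem:stages}
Let $X=-\nabla f_{\xi_k}$ be $L$-Lipschitz and $\alpha_kAL\le1/2$. Then, for all $i$,
\begin{align*}
\norm{w_{k,i}-w_k}&\le2A\alpha_k\norm{X(w_k)},\\
\Big\lVert w_{k,i}-w_k-\alpha_k\sum_l a_{i,l}X(w_k)\Big\rVert&\le2A^2L\alpha_k^2\norm{X(w_k)}.
\end{align*}
\end{lemma}

\begin{proof}
If the first bound holds for the earlier stages, then $X$ differs from $X(w_k)$ by at most $2AL\alpha_k\norm{X(w_k)}$ at those stages. This gives the second bound for stage $i$, and hence the first.
\end{proof}

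The next lemma defines our step sizes. It divides a time interval among the batches so that no polynomial of low degree can tell them apart. Let $j(1),\dots,j(2pn)$ be the sequence $1,\dots,n,n,\dots,1$, repeated $p$ times.

\begin{lemma}\label{lem:schedule}
For all $p,n\ge1$, one can cut $[0,1]$ into consecutive intervals $I_1,\dots,I_{2pn}$ of length at most $C_p/n$ so that each set $E_l=\bigcup_{j(k)=l}I_k$ is symmetric about $1/2$ and satisfies
\begin{equation}\label{eq:moments}
\int_{E_l}t^r\,dt=\frac1n\int_0^1t^r\,dt,\qquad r=0,\dots,2p-1.
\end{equation}
\end{lemma}

The cuts are explicit, see Appendix~\ref{sec:aux}. For $p=1$ they are equidistant. We also need two dimension-independent moment bounds, which are proved in the same appendix.

\begin{lemma}\label{lem:perm}
Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$. Let the vectors $v_j$ and the matrices $\Delta_j$, $B_l$, $B_{i,l}$ be deterministic and of norm at most $1$, with $\sum_jv_j=0$ and $\sum_j\Delta_j=0$. Then
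\begin{equation*}
\Big\lVert\sum_lB_lv_{\pi(l)}\Big\rVert_{L^4}\le\sqrt{5n},\qquad
\Big\lVert\sum_{i,l}\Delta_{\pi(i)}B_{i,l}v_{\pi(l)}\Big\rVert_{L^2}\le5n.
\end{equation*}
\end{lemma}

\subsection{Bound on a single block}

Draw one uniform random permutation $\pi$. A \emph{block of length $h$} consists of the $2pn$ steps
\begin{equation*}
\xi_k=\pi(j(k)),\qquad\alpha_k=h|I_k|.
\end{equation*}
It contains $2p$ epochs, and by~\eqref{eq:moments} every batch gets the total time $h/n$. Let $\Psi(w)$ be the result of a block started at $w$.

Throughout this subsection, Assumptions~\ref{ass:basic}--\ref{ass:RK} hold, $w_*=0$, and $h\le h_0$ with $h_0\le1$ sufficiently small. We set $\alpha=h/n$, so that $\alpha_k\le C\alpha$, and
\begin{equation*}
D(h)=\frac{|\delta|h}{n}+\Big(\frac h{\sqrt n}\Big)^{1+\nu}+h^{2p}.
\end{equation*}
Let $v_j=-\nabla f_j(0)$, which sum to zero. Define $v(t)=v_{\xi_k}$ for $t\in hI_k$, and $S(t)=\int_0^tv(\tau)\,d\tau$. We first follow the iterates $w'_k$ and stages $w'_{k,i}$ of the block started at the minimizer.

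\begin{lemma}\label{lem:path}
We have $\norm{w'_{k,i}}\le C(\norm{w'_k}+\alpha)\le Ch$ and $\norm{w'_k}_{L^4}\le Ch/\sqrt n$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:stages} gives the first inequality. With $t_k=\sum_{l<k}\alpha_l$, it follows that
\begin{equation*}
\norm{w'_k-S(t_k)}\le C\sum_{l<k}\alpha_l(\norm{w'_l}+\alpha).
\end{equation*}
Now $S(t)$ is a linear combination of the $v_{\pi(l)}$ with deterministic coefficients in $[0,h/n]$. Hence $\norm{S(t)}\le Gh$, and $\norm{S(t)}_{L^4}\le Ch/\sqrt n$ by Lemma~\ref{lem:perm}. Gr\"onwall's inequality, applied pathwise and in $L^4$, proves the remaining claims.
\end{proof}

\begin{lemma}\label{lem:defect}
If $\nu>0$, then $\norm{\Psi(0)}_{L^2}\le ChD(h)$.
\end{lemma}

\begin{proof}
Let $J_j=-\nabla^2f_j(0)$ and $\bar J=-\nabla^2F(0)$. For $t\in hI_k$, put $J(t)=J_{\xi_k}$ and $\Delta(t)=J(t)-\bar J$. We compare the method with the solutions of
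\begin{equation*}
\dot u=J(t)u+v(t),\qquad\dot z=\bar Jz+v(t),\qquad u(0)=z(0)=0.
\end{equation*}

Consider step $k$, and write $j=\xi_k$ and $r_k=\norm{w'_k}+\alpha$. By Lemmas~\ref{lem:stages} and~\ref{lem:path},
\begin{equation*}
w'_{k,i}=w'_k+\alpha_k\sum_la_{i,l}v_j+\cO(\alpha r_k),\qquad
-\nabla f_j(w'_{k,i})=v_j+J_jw'_{k,i}+\cO(r_k^{1+\nu}).
\end{equation*}
Since $\alpha r_k\le Cr_k^{1+\nu}$, this gives
\begin{equation*}
w'_{k+1}=w'_k+\alpha_k(v_j+J_jw'_k)+(\tfrac12-\delta)\alpha_k^2J_jv_j+\cO(\alpha r_k^{1+\nu}).
\end{equation*}
The exact flow of the $u$-equation from $w'_k$ has the same expansion with $\delta$ replaced by $0$. The propagators of that equation have norm at most $e^{Lh}$. Summing the $2pn$ local errors and using Lemma~\ref{lem:path} therefore yields
\begin{equation}\label{eq:part1}
\norm{\Psi(0)-u(h)}_{L^2}\le C|\delta|h^2/n+Ch(h/\sqrt n)^{1+\nu}.
\end{equation}

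Next, $z(t)=\int_0^te^{(t-\tau)\bar J}v(\tau)\,d\tau$ and
\begin{equation}\label{eq:uz}
(u-z)(t)=Y(t)+\int_0^tJ(\tau)(u-z)(\tau)\,d\tau,\qquad Y(t)=\int_0^t\Delta(\tau)z(\tau)\,d\tau.
\end{equation}
Splitting the double integral in $Y(t)$ over the sets $hE_i\times hE_l$ gives
\begin{equation*}
Y(t)=\sum_{i,l}(J_{\pi(i)}-\bar J)B_{i,l}(t)v_{\pi(l)},
\end{equation*}
where the $B_{i,l}(t)$ are deterministic and of norm at most $Ch^2/n^2$. By Lemma~\ref{lem:perm}, $\norm{Y(t)}_{L^2}\le Ch^2/n$. By Gr\"onwall's inequality, $u-z$ satisfies the same bound, so the integral term in the first equation of~\eqref{eq:uz} is $\cO(h^3/n)$ in $L^2$.

At $t=h$ we gain a further power of $h$ in $Y$. The symmetry of the $E_l$ and $S(h)=0$ give $\Delta(h-t)=\Delta(t)$ and $S(h-t)=-S(t)$. Thus $\int_0^h\Delta(t)S(t)\,dt=0$, and we may replace $z$ by $z-S$ in $Y(h)$. This replaces the kernel $e^{(t-\tau)\bar J}$ by $e^{(t-\tau)\bar J}-I=\cO(h)$. Another application of Lemma~\ref{lem:perm} shows that
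\begin{equation}\label{eq:part2}
\norm{u(h)-z(h)}_{L^2}\le Ch^3/n\le Ch(h/\sqrt n)^{1+\nu}.
\end{equation}

Finally,
\begin{equation*}
z(h)=\sum_l\Big(\int_{hE_l}e^{(h-\tau)\bar J}\,d\tau\Big)v_{\pi(l)}.
\end{equation*}
If the exponential is replaced by its Taylor polynomial of degree $2p-1$, the integral is independent of $l$ by~\eqref{eq:moments}, and the sum vanishes. Hence $\norm{z(h)}\le Ch^{2p+1}$. Together with~\eqref{eq:part1} and~\eqref{eq:part2}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:block}
There is a random variable $R\ge0$ with $\norm{R}_{L^2}\le ChD(h)$ such that
\begin{equation*}
\norm{\Psi(w)}\le(1-ch/2)\norm w+R\qquad\text{for all }w\in\R^d.
\end{equation*}
\end{lemma}

\begin{proof}
Let $d_{k,i}=w_{k,i}-w'_{k,i}$, where $w_{k,i}$ are the stages started at $w$. Induction over $i$ gives $\norm{d_{k,i}-d_{k,0}}\le2AL\alpha_k\norm{d_{k,0}}$, and so $\norm{d_{k,i}-w}\le Ch\norm w$. Therefore
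\begin{equation*}
\Psi(w)=w-\sum_{k,i}\alpha_kb_i\nabla f_{\xi_k}(w+w'_{k,i-1})+\cO(h^2\norm w).
\end{equation*}
If $\nu=0$, we replace every argument by $w$. The sum becomes $h\nabla F(w)$, and the error is at most $R=C\sum_k\alpha_k(\norm{w'_k}+\alpha)$, which is controlled by Lemma~\ref{lem:path}. If $\nu>0$, we use
\begin{align*}
&\nabla f_j(w+w')-\nabla f_j(w')-\nabla f_j(w)+\nabla f_j(0)\\
&\qquad=\int_0^1\big(\nabla^2f_j(tw+w')-\nabla^2f_j(tw)\big)w\,dt=\cO(\norm{w'}^\nu\norm w).
\end{align*}
This gives $\Psi(w)=w-h\nabla F(w)+\Psi(0)+\cO(h^{1+\nu}\norm w)$, and we take $R=\norm{\Psi(0)}$. In both cases, we conclude by $\norm{w-h\nabla F(w)}\le(1-ch)\norm w$ for $h\le1/L$, after decreasing $h_0$.
\end{proof}

\subsection{Convergence proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:basic}--\ref{ass:RK} hold and fix $p\ge1$. Draw $\pi$ once, and run blocks of lengths $h_m=\beta/(m+\gamma)$, $m\ge1$, where $\beta\ge(4p+2)/c$, $\gamma>0$ and $h_1\le h_0$. If $K$ is a positive multiple of $2p$ and $T=nK$, then
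\begin{equation*}
\E\big[F(w_{T+1})-F(w_*)\big]\le C'\bigg(\frac{\delta^2}{(nK)^2}+\frac1{(nK^2)^{1+\nu}}+\frac1{K^{4p}}\bigg).
\end{equation*}
Here $C'$ depends also on $\beta$, $\gamma$ and a bound for $\norm{w_1-w_*}$, but not on $n$, $d$ or $K$.
\end{theorem}

\begin{remark}\label{rem:eps}
If $K\ge n^\epsilon$ and $p\ge1+1/(2\epsilon)$, then $K^{-4p}\le(nK^2)^{-2}$, so the last term can be dropped. This is the purpose of the unequal steps. With $p=1$, the last term would hide the gain in $n$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $e_m$ be the $L^2$ distance to $w_*$ at the start of block $m$, and write $\hat m=m+\gamma$ and $D_m=D(h_m)$. Lemma~\ref{lem:block} holds pathwise, so no independence between blocks is needed. By Minkowski's inequality,
\begin{equation*}
e_{m+1}\le\Big(1-\frac{2p+1}{\hat m}\Big)e_m+\frac{C\beta}{\hat m}D_m.
\end{equation*}
All powers of $h$ in $D(h)$ are at most $2p$, so $D_{m+1}\ge(1-2p/\hat m)D_m$. By induction, $e_m\le\max\{C\beta,e_1h_1^{-2p}\}D_m$. We take $m=K/(2p)+1$ and use $F(w)-F(w_*)\le\frac L2\norm{w-w_*}^2$.
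\end{proof}

\section{Lower bounds}\label{sec:lower}

Let $\mathcal P(n,\nu)$ be the set of problems, in any dimension, that satisfy Assumptions~\ref{ass:basic} and~\ref{ass:holder} with $c=1/2$, $L=4$ and $G=\rho=1$, and have $\norm{w_1-w_*}\le1$.

Both of our examples live on the $n$-dimensional space of pairs $w=(x,y)$, where $y\in\R$ and $x\in\R^n$ has coordinates $x^{(i)}$ that sum to zero. Let $g_j$ be the $j$th unit vector minus $\frac1n(1,\dots,1)$. Then
\begin{equation*}
\sum_jg_j=0,\qquad\norm{g_j}^2=\frac{n-1}n,\qquad\inner{g_j}x=x^{(j)}.
\end{equation*}
In both examples, $w_*=0$ and $w_1=(0,1)$.

\subsection{The barrier for all methods}

\begin{theorem}\label{thm:barrier}
There are absolute constants $\alpha_0,c_0>0$ with the following property. For all $n\ge3$ and $\nu\in[0,1]$, there is a problem in $\mathcal P(n,\nu)$ with strongly convex $f_j$ such that
\begin{equation*}
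F(w_{T+1})-F(w_*)\ge c_0\Big(\frac n{T^2}\Big)^{1+\nu},\qquad T\ge n,
\end{equation*}
for every method satisfying Assumption~\ref{ass:RK}, every sequence of batches and all step sizes $0\le\alpha_k\le\alpha_0/A^2$. The coefficients and the number of stages may change from step to step.
\end{theorem}

\begin{remark}
The bound is pathwise, so it covers adaptive orderings and line searches. For $\nu=1$ the example is $C^\infty$, so more smoothness does not help. The smallness of $\alpha_0$ is a normalization: multiplying the $f_j$ by $\lambda$ divides the step size limit by $\lambda$. In particular, the rate cannot be beaten with steps $\alpha_k\le2s^2/L$ once $L/c$ is allowed to be a sufficiently large multiple of $s^2A^2$.
\end{remark}

\begin{remark}
Since $s$ is arbitrary, the bound passes to implicit methods, which are limits of their fixed-point iterations, and to the exact flows of the $f_j$. The condition $n\ge3$ is then seen to be necessary. For $n=2$, alternating implicit midpoint steps are the Peaceman--Rachford iteration. Followed by half an implicit Euler step, they approach $w_*$ geometrically when the $f_j$ are strongly convex. Compare Ryu's theorem that such exact splittings do not exist for three operators~\cite{Ryu}.
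\end{remark}

The idea is that batch $j$ moves $x$ along $g_j$ and pushes $y$ upward by an amount that depends on the distance from $x$ to the line $\R g_j$. This distance is nearly the same at all the stages, so no choice of coefficients can cancel the push.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
All constants in this proof are absolute. Let $q=1+\nu$, let $P_jx=x-x^{(j)}g_j/\norm{g_j}^2$, and put $r_j=(\norm{P_jx}^2+y^2)^{1/2}$. Let $\chi$ be a fixed smooth function of $\norm w^2$, equal to $1$ for $\norm w\le3$ and to $0$ for $\norm w\ge4$. For a small $\kappa>0$, define
\begin{equation*}
f_j(x,y)=\frac12\norm{x-g_j}^2+\frac{q+1}2y^2-\kappa\chi\,y\,r_j^q.
\end{equation*}
For $i\le3$, the $i$th derivative of $yr_j^q$ has norm $\cO(r_j^{2+\nu-i})$ where $r_j>0$. The last term of $f_j$ thus has a gradient whose size and Lipschitz constant are $\cO(\kappa)$. For $\nu>0$, its Hessian is $\nu$-H\"older with constant $\cO(\kappa)$. For small $\kappa$, the $f_j$ are therefore $\frac12$-strongly convex and the problem lies in $\mathcal P(n,\nu)$. We write $\eta=\kappa+\alpha_0$ and take $\eta$ sufficiently small below.

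\emph{Step 1: the form of one step.} Consider a step of size $\alpha$ on batch $j$, from $w=(x,y)$ with $\norm w\le2$ to $w_+=(x_+,y_+)$. Lemma~\ref{lem:stages} gives
\begin{equation*}
\norm{w_+}\le(1-\alpha)\norm w+\alpha(1+\cO(\eta))\le2,
\end{equation*}
and shows that the stages have norm at most $3$. This holds for all steps by induction. In that ball,
\begin{equation*}
-\nabla f_j=\big(g_j-x+\kappa mP_jx,\ -(q+1)y+\kappa\psi\big),
\end{equation*}
where $m=qyr_j^{q-2}$ and $\psi=r_j^q+qy^2r_j^{q-2}$, both taken as $0$ if $r_j=0$. Note that $m=\cO(1)$ and $r_j^q\le\psi\le3r_j^q$.

The pair $(P_jx,y)$ obeys a closed system whose right-hand side is $\cO(r_j)$. By induction over the stages, it changes by $\cO(A\alpha r_j)$ within the step. The stage values of $m$ and $\psi$ are thus $m_i=m+\cO(A\alpha)$ and $\psi_i=\psi(1+\cO(A\alpha))$. The $x$-component of stage $i$ equals $\theta_ix+\sigma_ig_j$, where
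\begin{align*}
\theta_i&=1-\alpha\sum_la_{i,l}\,\theta_{l-1}(1-\kappa m_{l-1}),\\
\sigma_i&=\alpha\sum_la_{i,l}\big(1-\sigma_{l-1}-\kappa m_{l-1}\theta_{l-1}x^{(j)}/\norm{g_j}^2\big).
\end{align*}
Another induction shows that $\theta_i-1$ and $\sigma_i$ are $\cO(A\alpha)$, and that the $y$-component is $y+\cO(A\alpha(|y|+\kappa\psi))$. We insert this in the last stage and use $\sum b_l=1$, $\sum|b_l|\le A$ and $A^2\alpha\le\eta$. Since $\psi\ge\norm{P_jx}^q$, we obtain
\begin{gather}
x_+=\theta x+\sigma g_j,\qquad1-\theta=\alpha(1+\cO(\eta)),\qquad\sigma=\alpha(1+\cO(\eta)),\label{eq:xstep}\\
y_+\ge(1-(q+1)\alpha)y-C\eta\alpha|y|+\frac\kappa2\alpha\norm{P_jx}^q.\label{eq:ystep}
\end{gather}

\emph{Step 2: a potential.} Let $V(x)=\norm x^{q-2}\sum_i(x^{(i)})^3$, with $V(0)=0$. This function is odd, $C^1$ and positively homogeneous of degree $q+1$, and $|V(x)|\le\norm x^{q+1}$. We claim that
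\begin{equation}\label{eq:V}
\inner{\nabla V(x)}{g_j}\ge\frac13\norm x^q-C_1\norm{P_jx}^q
\end{equation}
for some $C_1\ge1$. By homogeneity, we may assume that $\norm x=1$. On the unit sphere, $\nabla V$ is bounded and Lipschitz, uniformly in $n$ and $q$. At $x=\pm g_j/\norm{g_j}$, the left-hand side equals $(q+1)(n-2)/n\ge2/3$. It is therefore at least $1/3$ when $\norm{P_jx}$ is below an absolute constant. The remaining $x$ are covered by taking $C_1$ large.

We integrate~\eqref{eq:V} along the segment from $\theta x$ to $x_+$, on which $P_j$ has the constant value $\theta P_jx$. The mean of $\norm\cdot^q$ over a segment with endpoints $a,b$ is at least $(\norm a^q+\norm b^q)/32$, as one sees from the quarter next to the longer endpoint. Hence
\begin{equation*}
V(x_+)\ge\theta^{q+1}V(x)+\frac\sigma{96}\big(\theta^q\norm x^q+\norm{x_+}^q\big)-2C_1\alpha\norm{P_jx}^q.
\end{equation*}
Now let $Z=y+\kappa'V(x)$ with $\kappa'=\kappa/(4C_1)$. When we add $\kappa'$ times the last inequality to~\eqref{eq:ystep}, the terms with $P_jx$ cancel. Replacing $\theta^{q+1}$ by $1-(q+1)\alpha$ costs $\cO(\eta\alpha\kappa'\norm x^q)$, and $|y|\le|Z|+2\kappa'\norm x^q$. For small $\eta$ and $Z\ge0$, we get
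\begin{equation}\label{eq:Z}
Z_+\ge e^{-4\alpha}Z+\frac{\kappa'\alpha}{200}\big(\norm x^q+\norm{x_+}^q\big).
\end{equation}
Let $t_*=\sum_{k\le T}\alpha_k$, and let $x(t)$ interpolate the $x$-components of the iterates linearly, with step $k$ taking time $\alpha_k$. Since $Z(w_1)=1$, convexity of $\norm\cdot^q$ and~\eqref{eq:Z} give
\begin{equation}\label{eq:Zfinal}
2\norm{w_{T+1}}\ge Z(w_{T+1})\ge e^{-4t_*}+\frac{\kappa'}{100}\int_0^{t_*}e^{-4(t_*-t)}\norm{x(t)}^q\,dt.
\end{equation}
If $t_*\le1$, this proves the theorem, so assume that $t_*>1$.

\emph{Step 3: the path cannot stay close to zero.} Fix $i$ and consider a maximal run of steps that do not use batch $i$. By~\eqref{eq:xstep}, each of them maps $x^{(i)}$ to $\theta x^{(i)}-\sigma/n$. A step that starts above $-1/(4n)$ decreases this coordinate at speed at least $1/(2n)$. A step that starts at or below $-1/(4n)$ keeps it there. With $\varepsilon=1/(24T)\le1/(4n)$, the run therefore spends at most the time $4n\varepsilon$ in $|x^{(i)}(t)|<\varepsilon$.

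Summed over $i$, there are at most $T+n\le2T$ runs, so these times add up to at most $n/3$. At each time, $n-1$ batches are not in use. If $N(t)$ is the number of $i$ with $|x^{(i)}(t)|\ge\varepsilon$, it follows that
\begin{equation*}
\int_{t_*-1}^{t_*}N(t)\,dt\ge n-1-\frac n3\ge\frac n3.
\end{equation*}
Since $q\le2$, we have $\norm{x(t)}^q\ge\varepsilon^qN(t)^{q/2}\ge(\varepsilon\sqrt n)^qN(t)/n$. By~\eqref{eq:Zfinal}, $\norm{w_{T+1}}$ is thus at least a constant times $(\sqrt n/T)^q$. We conclude by $F(w)-F(w_*)\ge\norm w^2/4$.
\end{proof}

\subsection{Methods of order one}

\begin{theorem}\label{thm:first}
Fix a method satisfying Assumption~\ref{ass:RK} with $\delta\ne0$. There are $\bar\alpha,c_1>0$, depending only on the method, such that for every $n\ge2$ some quadratic problem in $\mathcal P(n,\nu)$ satisfies
\begin{equation*}
F(w_{T+1})-F(w_*)\ge c_1T^{-2},\qquad T\ge1,
\end{equation*}
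for every sequence of batches and all step sizes $0\le\alpha_k\le\bar\alpha$.
\end{theorem}

\begin{proof}
Constants may now depend on the method. Let $\kappa=\operatorname{sign}(\delta)/10$ and $\mu=2+\operatorname{sign}(\delta)$, and define
\begin{equation*}
f_j=\frac12\norm{x-g_j}^2+\frac\mu2y^2+\kappa yx^{(j)},\qquad Z=y+\frac\kappa2(\norm x^2-y^2).
\end{equation*}
The Hessians have their eigenvalues in $[0.9,3.1]$. If $\norm w\le2$, Lemma~\ref{lem:stages} gives $\norm{w_+}\le(1-0.9\alpha)\norm w+\alpha+\cO(\alpha^2)$. The iterates therefore stay in this ball when $\bar\alpha$ is small.

Let $X=-\nabla f_j=((1-\kappa y)g_j-x,\,-\mu y-\kappa x^{(j)})$. A direct computation shows that
\begin{equation*}
\inner{\nabla Z}X=-\mu Z+\frac{\norm x^2}{20}+\frac{\kappa\mu}2y^2\ge-\mu Z+\frac{\norm w^2-2y^2}{20}.
\end{equation*}
In the ball, $|y|\le|Z|+\norm w/10$ and $|Z|\le2.2$. For $Z\ge0$, the right-hand side is hence at least $-3.5Z+\norm w^2/25$.

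By Lemma~\ref{lem:stages}, $w_+=w+\alpha X+(\frac12-\delta)\alpha^2X'X+\cO(\alpha^3)$. At $w=0$, we have $X=(g_j,0)$ and $X'X=(-g_j,-\kappa\norm{g_j}^2)$. The coefficient of $\alpha^2$ in $Z(w_+)$ is then
\begin{equation*}
-(\tfrac12-\delta)\kappa\norm{g_j}^2+\tfrac12\kappa\norm{g_j}^2=\delta\kappa\norm{g_j}^2\ge|\delta|/20.
\end{equation*}
For general $w$ it differs from this by $\cO(\norm w)$, and $C\alpha^2\norm w\le\alpha\norm w^2/25+\cO(\alpha^3)$. For $Z\ge0$ and small $\bar\alpha\le1$, we conclude that
\begin{equation*}
Z_+\ge e^{-4\alpha}Z+|\delta|\alpha^2/40.
\end{equation*}
Initially, $Z\ge0.95$. If $\sum_{k\le T}\alpha_k\le1$, then $Z(w_{T+1})\ge0.95e^{-4}$. Otherwise, some final segment of steps has total length in $[1,2]$. The squares of these steps sum to at least $1/T$, so $Z(w_{T+1})\ge e^{-8}|\delta|/(40T)$. The claim follows from $Z(w)\le2\norm w$ and strong convexity.
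\end{proof}

We can now state~\eqref{eq:rate} precisely. By a strategy, we mean any rule for choosing batches and step sizes $\alpha_k\in[0,\bar\alpha]$. It may be random and may depend on the problem.

\begin{corollary}\label{cor:rate}
Fix a method satisfying Assumption~\ref{ass:RK}, a sufficiently small $\bar\alpha>0$, $\nu\in[0,1]$ and $\epsilon>0$. Uniformly over $n\ge3$ and $T\ge n^{1+\epsilon}$,
\begin{equation*}
\inf_{\text{strategies}}\ \sup_{\mathcal P(n,\nu)}\E\big[F(w_{T+1})-F(w_*)\big]\asymp\frac{\delta^2}{T^2}+\Big(\frac n{T^2}\Big)^{1+\nu}.
\end{equation*}
\end{corollary}

\begin{proof}
The lower bound follows from Theorems~\ref{thm:barrier} and~\ref{thm:first}. For the upper bound, use Theorem~\ref{thm:upper} with $p$ as in Remark~\ref{rem:eps} and $\gamma$ so large that $h_1\le\min\{h_0,\bar\alpha\}$. Run as many complete blocks as fit, and give the remaining steps length zero. If no block fits, then $n$ and $T$ are bounded and the claim is trivial.
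\end{proof}

\section{Specific SRKCD analysis}\label{sec:srkcd}

Let $\mathcal T_s$ be the Chebyshev polynomial of degree $s$ and let $\omega_0\ge1$. SRKCD satisfies Assumption~\ref{ass:RK} with $A=1$, see~\cite[Section~3]{SW}. Its stability function is
\begin{equation*}
\frac{\mathcal T_s(\omega_0+\omega_1z)}{\mathcal T_s(\omega_0)},\qquad\omega_1=\frac{\mathcal T_s(\omega_0)}{\mathcal T_s'(\omega_0)}.
\end{equation*}
Let $\Phi_{\alpha,\xi}$ denote one SRKCD step, and put $\tau=\mathcal T_s(\omega_0)\mathcal T_s''(\omega_0)/\mathcal T_s'(\omega_0)^2$.

\begin{corollary}
In the setting of Corollary~\ref{cor:rate} with $\nu=1$, the optimal rate of SRKCD is $T^{-2}$, for every $s$ and every damping. For $s\ge2$, the relaxed method
\begin{equation}\label{eq:relaxed}
w_{k+1}=(1-\tau)w_k+\tau\,\Phi_{\alpha_k/\tau,\xi_k}(w_k)
\end{equation}
has the optimal rate $n^2T^{-4}$.
\end{corollary}

\begin{proof}
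The coefficient of $z^2$ in a stability function is $\frac12-\delta$, so SRKCD has $\delta=(1-\tau)/2$. The zeros $z_i$ of $\mathcal T_s$ lie in $(-1,1)$. Hence $(\mathcal T_s'/\mathcal T_s)'(\omega_0)=-\sum_i(\omega_0-z_i)^{-2}<0$, which means that $\tau<1$. For $s\ge2$, we also have $\tau>0$. The method~\eqref{eq:relaxed} has the same weights as SRKCD, and the coefficients $a_{i,l}/\tau$ for $i<s$. It thus satisfies Assumption~\ref{ass:RK} with $A=1/\tau$ and $\delta=0$. Now apply Corollary~\ref{cor:rate}.
\end{proof}

The relaxation needs no further gradient evaluations. The resulting stability function is the known one of the second-order Runge--Kutta--Chebyshev scheme, whose real stability interval still grows like $s^2$, see~\cite[Section~V.1]{HV}.

\section{Conclusions}\label{sec:conclusions}

Once the order of the batches is free, the optimal rate of a stochastic Runge--Kutta method depends on its coefficients only through whether the second-order condition holds. Two stages, one shuffle and a predetermined sequence of step sizes give a rate that no higher order, adaptive ordering or line search can improve.

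We have not tracked the dependence on the condition number, which is where a long stability interval might matter. The barrier concerns the last iterate, nonnegative steps and dimension at least $n$. It does not apply to methods that carry gradient information from one batch to the next, such as variance reduction. The optimal dependence on $n$ in a fixed dimension remains open.

\appendix
\section{Auxiliary results}\label{sec:aux}

\subsection{Jacobi polynomials}

Partitions satisfying~\eqref{eq:moments} exist by the necklace splitting theorem~\cite{Alon}. We also need the pieces to be short and symmetric. To obtain this, we use the classical Pad\'e approximants of the binomial function, as in Markov's moment problem.

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
We work on $[-1,1]$. For $\theta\in[-1,1]$, let $Q_\theta$ be the monic multiple of the Jacobi polynomial $P_p^{(-\theta,\theta)}$. We use the following facts from~\cite[Sections 4.1, 4.21, 4.22 and 6.21]{Szego}. The coefficients of $Q_\theta$ are polynomials in $\theta$. For $|\theta|<1$, it is the orthogonal polynomial for the weight $\varrho_\theta(t)=((1+t)/(1-t))^\theta$. Its zeros $x_1(\theta)<\dots<x_p(\theta)$ increase with $\theta$ and satisfy $x_i(-\theta)=-x_{p+1-i}(\theta)$. Finally, $Q_{\pm1}(z)$ is a multiple of $(z\mp1)P_{p-1}^{(1,1)}(z)$.

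The zeros are thus simple for all $\theta\in[-1,1]$, so each $x_i$ is Lipschitz there. Moreover, $x_1(-1)=-1$, $x_i(1)=x_{i+1}(-1)$ and $x_p(1)=1$. We cut $[-1,1]$ at the points
\begin{equation*}
x_i(-1+l/n),\qquad i=1,\dots,p,\quad l=0,\dots,2n.
\end{equation*}
This gives $2pn$ intervals of length at most $C_p/n$. The sets $U_\theta=\bigcup_i[x_i(-\theta),x_i(\theta)]$, $0\le\theta\le1$, are nested and symmetric. Up to endpoints, $E_l=U_{1-(l-1)/n}\setminus U_{1-l/n}$. It therefore suffices to show that
\begin{equation}\label{eq:U}
\int_{U_\theta}t^r\,dt=\theta\int_{-1}^1t^r\,dt,\qquad r<2p,\quad0<\theta<1,
\end{equation}
since the cases $\theta=0,1$ are immediate.

For $0<|\theta|<1$ and $z\notin[-1,1]$, Cauchy's formula gives
\begin{equation*}
\varphi_\theta(z):=\Big(\frac{z+1}{z-1}\Big)^\theta=1+\frac{\sin\pi\theta}\pi\int_{-1}^1\frac{\varrho_\theta(t)}{z-t}\,dt.
\end{equation*}
Let $Q$ be monic of degree $p$. Then $Q\varphi_\theta$ is a monic polynomial plus a nonzero multiple of $\int Q(t)\varrho_\theta(t)(z-t)^{-1}dt$. This remainder is $\cO(z^{-p-1})$ at infinity exactly when $Q=Q_\theta$. In particular, $Q_\theta\varphi_\theta=N+\cO(z^{-p-1})$ for a monic $N$ of degree $p$. Multiplying by $\varphi_{-\theta}$ and applying the same criterion shows that $N=Q_{-\theta}$. Taking logarithms, we find
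\begin{equation*}
\int_{U_\theta}\frac{dt}{z-t}=\log\frac{Q_{-\theta}(z)}{Q_\theta(z)}=\theta\int_{-1}^1\frac{dt}{z-t}+\cO(z^{-2p-1}).
\end{equation*}
Comparing powers of $1/z$ proves~\eqref{eq:U}.
\end{proof}

For example, $p=2$ gives $x_{1,2}(\theta)=\theta/2\mp\sqrt{(4-\theta^2)/12}$.

\subsection{Random permutations}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
Expand the fourth power of the first norm, or the square of the second. In both cases, we get a sum over $(i_1,\dots,i_4)\in\{1,\dots,n\}^4$ of terms $\E\,\phi(\pi(i_1),\dots,\pi(i_4))$. Here $\phi$ depends on the tuple, is bounded by $1$, and sums to zero in each of its four arguments.

There are at most $7n^2$ tuples with one or two distinct entries. If there are exactly three, choose an entry that occurs once and condition on the images of the other two. Its image is uniform over the remaining $n-2$ values, so the zero-sum property bounds the term by $2/(n-2)$. There are $6n(n-1)(n-2)$ such tuples, and they contribute at most $12n^2$.

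If all four entries are distinct, the same conditioning turns the term into $-1/(n-3)$ times a sum of three terms of the previous kind. These tuples therefore contribute at most $6n^2$. The total is at most $25n^2$.
\end{proof}

\end{document}
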